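# A splitting theorem for strong vector problems that are well-posed under full families of linear perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which strong (ideal) vector optimization problems are well-posed under a full linear family of perturbations. The ordering cone may be any closed convex cone in a separable Banach space, with or without interior, and the parameter space is separable. A family is full, for example, when a dominating scalarization identifies its parameters with the dual of the decision space.

Suppose that the scalarized objective is lower semicontinuous. We prove that the problem is well-posed at every parameter if and only if the scalarized problems are Tykhonov well-posed and the problem splits into two parts: an unconstrained quadratic problem on a Hilbert space, and a direct integral of independent scalar convex problems. No convexity, smoothness or lattice structure is assumed.

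A local version holds for cyclically monotone strong equilibrium problems that are solvable on an open convex set of parameters, under a weaker condition on the family. We apply the results to quasi-variational inequalities with a moving weakly compact convex set and to optimization problems in finitely many variables.

**Mathematics subject classification:** 49K40; 90C29; 90C31; 46N10.

**Keywords:** strong vector equilibrium problem, ideal solution, well-posedness, linear perturbation, decomposable set

## 1 Introduction

The equilibrium problem of Blum and Oettli [1] gives a common form to optimization problems and variational inequalities. Well-posedness, which goes back to Tykhonov [2], requires approximate solutions to converge to an exact one; see [3]. It was carried over to parametric equilibrium problems in [4] and to weak vector equilibrium problems in [5].

Weak solutions are defined through the interior of the ordering cone, and the positive cones of $\ell^q$ and $L^q$, $q<\infty$, have no interior. For this reason Li and Wang [6] turned to strong solutions, which are optimal for all criteria at once (see also [7]). They characterized well-posedness by the upper semicontinuity of the approximate solution sets, and generalized well-posedness also by their measure of noncompactness. Later, Uderzo [8] gave sufficient conditions for the existence and Lipschitz lower semicontinuity of ideal solutions. Deepan, Kumam and Chaipunya [9] proved generic continuity of ideal equilibria within a class of games that possess them.

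These results do not say which problems have well-posed strong solutions. A strong solution is a coincidence between many optimization problems, and the coincidence has to survive every perturbation. Two mechanisms that achieve this are classical.

- The first is completing a square. In the order of positive semidefinite matrices, $\frac12xx^T-\frac12(px^T+xp^T)$ is least at $x=p$.
- The second is pointwise minimization. The function $s\mapsto g(s,x(s))-p(s)x(s)$ is minimized in the order of $L^q$ by treating each $s$ separately.

In this article we show that, for full linear families of perturbations, there is no third mechanism. Such families are the vector counterpart of the perturbations by all linear functionals used in the scalar theory of Asplund and Rockafellar [10].

Theorem 3.3 states that a problem which is well-posed at all parameters of a full family, and has a lower semicontinuous scalarization, is a direct sum of problems of these two kinds. The Hilbert space and the measure are produced by the proof. Theorem 3.4 reduces well-posedness to that of the scalar fibres when the feasible set spans the space. Both rest on Theorem 3.1, a local splitting theorem for solvable cyclically monotone equilibrium problems under the wider class of complete families. For general bounded bifunctions we obtain a splitting of the constraint set only (Theorem 4.1).

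The closest earlier results are of two kinds. Interchange rules for minimization and integration [11–14] start from a given space of measurable functions, and our theorem is a converse to them. The equation $\nabla f=M\nabla g$, which the value functions satisfy, was solved for differentiable functions in finite dimension and one matrix $M$ by Jodeit and Olver [15]. Ciosmak [16] developed a related theory over finite-dimensional commutative algebras. Here the functions are nonsmooth, the space may be infinite-dimensional, and the operators need not commute or have eigenvectors.

The calculation with third derivatives in Lemma 3.2 is the one showing that Harrison's center of a cubic form is commutative [17]. Lemma 2.2 follows an argument of Strassen [18].

## 2 Preliminaries

Let $X$, $Y$ and $P$ be real Banach spaces, with $P$ separable, and let $C\subseteq Y$ be a closed convex cone. We fix $\xi_0,\xi_1,\ldots\in Y^*$ such that
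$$C=\{y:\xi_i(y)\ge0\ \ \forall i\ge0\},\qquad \xi_i\le\xi_0\ \text{ on }C.\tag{2.1}$$
Such functionals exist whenever $Y$ is separable. Indeed, countably many functionals $\xi_i$, $i\ge1$, then describe $C$, and we may take $\|\xi_i\|\le2^{-i}$ and $\xi_0=\sum_{i\ge1}\xi_i$.

Let $K\subseteq X$ be nonempty, let $f:K\times K\to Y$, and let $B:P\times X\to Y$ be bounded and bilinear. For $p\in P$, the strong vector equilibrium problem $(\mathrm{SVEP})_p$ asks for $x\in K$ with
$$f(x,y)-B(p,y-x)\in C,\quad\forall y\in K.$$
Its solution set is $S(p)$.

When $f(x,y)=\varphi(y)-\varphi(x)$, we obtain the strong vector optimization problem $(\mathrm{SVOP})_p$. In that case we put $\varphi_i=\xi_i\circ\varphi$ and extend $\varphi_0$ by $+\infty$ outside $K$. We write
$$\langle p,x\rangle=\xi_0B(p,x).$$

**Definition 2.1** [6]. Fix $e\in C$ and $U\subseteq P$. Let $p_n\to p$ in $U$. A sequence $\{x_n\}\subseteq K$ is *approximating* for $\{p_n\}$ if, for some $0\le\varepsilon_n\to0$,
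$$f(x_n,y)-B(p_n,y-x_n)+\varepsilon_ne\in C,\quad\forall y\in K.$$
(SVEP) is *well-posed on $U$* if $S(p)$ is a single point $s(p)$ for every $p\in U$, and every such sequence converges to $s(p)$.

In particular, $s$ is then continuous. A scalar function is *Tykhonov well-posed* if it has a minimizer to which all minimizing sequences converge.

**Definition 2.2.** $B$ is *complete* if

- (i) $\langle p,x\rangle=0$ for all $p$ implies $x=0$;
- (ii) there are bounded linear operators $A_i$ on $P$, with $A_0=I$, such that $\xi_iB(p,x)=\langle A_ip,x\rangle$.

$B$ is *full* if, in addition, $p\mapsto\langle p,\cdot\rangle$ maps $P$ onto $X^*$.

For complete $B$ we regard $X$ as a subspace of $P^*$. For full $B$, the open mapping theorem shows that this subspace is closed and that its two norms are equivalent.

**Remark 2.1.** If $p\mapsto\langle p,\cdot\rangle$ is an isomorphism of $P$ onto $X^*$, then $B$ is full, with no further condition.

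For another example, take $X=P=L^{2q}(0,1)$, $Y=L^q(0,1)$ and $B(p,x)=px$, with $1\le q<\infty$. Let $\xi_0$ be the integral, and let the other $\xi_i$ be the integrals over dyadic intervals. Then $B$ is complete, and it is full for $q=1$.

**Definition 2.3.** $f$ is *$C$-cyclically monotone* if $\sum_{j=1}^nf(x_j,x_{j+1})\in-C$ for all $x_1,\dots,x_n\in K$, where $x_{n+1}=x_1$.

Every (SVOP) has this property.

**Definition 2.4.** Let $B$ be complete. Put $\Omega=[0,1]^{\mathbb N}$, write $t=(t_1,t_2,\dots)$ for its points, and set $t_0=1$. Let $E$ be $\mathbb R^n$ or $\mathbb R^{\mathbb N}$. Consider the following data.

- (a) A Hilbert space $H$, a bounded operator $J:P\to H$, and self-adjoint operators $0\le Q_i\le Q_0=I$ on $H$.
- (b) A Borel probability measure $\mu$ on $\Omega$, and a Borel function $(t,\zeta)\mapsto g_t(\zeta)\in[0,\infty]$ on $\Omega\times E$. Each $g_t$ is convex and lower semicontinuous, with $g_t(0)=0$. We let $Z$ be the set of Borel maps $z:\Omega\to E$, modulo null sets, with $\int g_t(z(t))\,d\mu<\infty$.
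- (c) For each $p\in P$, a Borel function $(t,\zeta)\mapsto p_t(\zeta)$. It is linear in $\zeta$ on the span of $\operatorname{dom}g_t$, and $p_t(z(t))$ is integrable for each $z\in Z$.

A set $\hat K\subseteq P^*$, together with functions $\psi_i:\hat K\to\mathbb R$, is a *split problem* if there are such data and a bijection $x\leftrightarrow(\eta,z)$ between $\hat K$ and $H\times Z$ for which
$$\psi_i(x)=\tfrac12(Q_i\eta,\eta)+\int t_i\,g_t(z(t))\,d\mu,\tag{2.2}$$
$$\langle A_ip,x\rangle=(Q_iJp,\eta)+\int t_i\,p_t(z(t))\,d\mu\tag{2.3}$$
for all $i\ge0$ and $p\in P$. Its solution set $\hat S(p)$ consists of the common minimizers of the functions $\psi_i-\langle A_ip,\cdot\rangle$.

We say that (SVOP) *splits* if $(K,\varphi_i)$ is a split problem after a translation of $K$ and the addition of a constant to $\varphi$.

Thus the components $z(t)$ are chosen independently. On each component, every criterion is a nonnegative multiple of the single *fibre problem* $g_t-p_t$.

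**Lemma 2.1.**

- (i) For (SVOP), if $S(p)\ne\emptyset$, then $S(p)$ is the set of minimizers of $\varphi_0-\langle p,\cdot\rangle$.
- (ii) For a split problem, every minimizer of $\psi_0-\langle p,\cdot\rangle$ belongs to $\hat S(p)$.

*Proof.* (i) Any $x\in S(p)$ is a minimizer. If $y$ is another, then $c=\varphi(y)-\varphi(x)-B(p,y-x)$ lies in $C$ and $\xi_0(c)=0$. By (2.1), $-c\in C$, so $y\in S(p)$.

(ii) A minimizer $(\eta,z)$ has $\eta=Jp$, and this minimizes the quadratic part of every criterion. Given $z'\in Z$, we may replace $z$ by $z'$ on any Borel set. Hence $(g_t-p_t)(z(t))\le(g_t-p_t)(z'(t))$ almost everywhere. Multiply by $t_i$ and integrate. ∎

**Lemma 2.2.** Let $\mu$ be a probability measure, and let $R:P\to L^1(\mu)$ be continuous and convex for the usual order. Suppose that $y\in P^*$ and $\langle p,y\rangle\le c+\int R(p)\,d\mu$ for all $p$. Then there are a bounded linear operator $T:P\to L^1(\mu)$ and $\gamma\in L^1(\mu)$ with
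$$\int Tp\,d\mu=\langle p,y\rangle,\qquad Tp\le\gamma+R(p),\qquad\int\gamma\,d\mu\le c.$$

*Proof.* For a simple function $\sigma=\sum_j1_{\Delta_j}p_j$, where $\{\Delta_j\}$ is a partition, put $I(\sigma)=c+\sum_j\int_{\Delta_j}R(p_j)\,d\mu$. This functional is finite and convex. By the Hahn–Banach theorem, $y$ extends from the constant functions to a linear functional $\ell\le I$. For $\lambda>0$,
$$\pm\lambda\,\ell(1_\Delta p)\le|c|+\|R(0)\|_1+\int_\Delta|R(\pm\lambda p)|\,d\mu .$$
It follows that $\ell(1_\Delta p)\to0$ as $\mu(\Delta)\to0$, so this set function has a density $Tp$. The same inequality, with $\lambda=1$ and $p$ near $0$, shows that $T$ is bounded.

Take a dense sequence $\{p_j\}$ and put $\gamma=\sup_j(Tp_j-R(p_j))$. Since $\ell\le I$, every finite maximum has integral at most $c$. Hence $\int\gamma\,d\mu\le c$. The inequality $Tp\le\gamma+R(p)$ extends to all $p$ by continuity. ∎

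## 3 Well-posedness for (SVEP) and (SVOP)

We first show that solvability forces a splitting, and then characterize well-posedness.

### 3.1 Splitting of solvable problems

In this subsection we assume:

**(H)** $B$ is complete, $f$ is $C$-cyclically monotone, and $S(p)\neq\emptyset$ for all $p$ in a nonempty open convex set $U\subseteq P$.

Choose $p_0\in U$ and $x_0\in S(p_0)$, taking $p_0=0$ if $U=P$. Translate $U$ and $K$ by $-p_0$ and $-x_0$, and absorb $-B(p_0,y-x)$ into $f$. After this *normalization*, $0\in U$ and $0\in S(0)$. For (SVOP) we also arrange that $\varphi(0)=0$.

**Lemma 3.1.** There are continuous convex functions $v_i:U\to[0,\infty)$, with $v_i(0)=0$ and $v_0-v_i$ convex, such that
$$v_i(q)-v_i(p)\ge\langle A_i(q-p),x\rangle,\quad\forall p,q\in U,\ x\in S(p).\tag{3.1}$$
For (SVOP), $v_i(p)=\sup_K(\langle A_ip,\cdot\rangle-\varphi_i)$.

*Proof.* Let $x_j\in S(p_j)$ be a cycle. Adding the defining inclusions along the reversed cycle gives $\sum_jB(p_{j+1}-p_j,x_j)\in-C$. So if $\xi\in Y^*$ is nonnegative on $C$, the mapping $p\mapsto\{\xi B(\cdot,x):x\in S(p)\}$ is cyclically monotone.

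By Rockafellar's theorem [19], this mapping is contained in the subdifferential of a proper lower semicontinuous convex function $v_\xi$. That function is finite on $U$, hence continuous there. Normalize it by $v_\xi(0)=0$. Then $v_\xi\ge0$, because $0\in S(0)$.

For any choice of $x_\lambda\in S(\lambda p)$ we have $v_\xi(p)=\int_0^1\xi B(p,x_\lambda)\,d\lambda$. Thus $v_\xi$ is unique on $U$ and additive in $\xi$. Take $v_i=v_{\xi_i}$. The last assertion follows from uniqueness. ∎

Put $u=v_0$. We need a smoothing of $u$ that respects all the operators $A_i$.

Choose a dense subspace $D\subseteq P$ that is invariant under every $A_i$ and has a finite or countable Hamel basis $\{h_n\}$, with $\|h_n\|\le1$. Let $D_n$ be the span of $h_1,\dots,h_n$, and let $D_{\mathbb Q}$ be the rational span of the basis.

Let $\theta_n$ be independent random variables with the same even $C^\infty$ density, supported in $[-1,1]$. Then $\Theta=\sum_n2^{-n}\theta_nh_n$ takes its values in a compact symmetric convex set $M$. Fix $\delta_0>0$ with $2\delta_0M\subseteq U$. For $0<\delta\le\delta_0$ and continuous $F:U\to\mathbb R$, put
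$$U_\delta=\{p:p+\delta M\subseteq U\},\qquad F^\delta(p)=\mathbb E\,F(p+\delta\Theta).$$
As $\delta\downarrow0$, the open convex sets $U_\delta$ increase to $U$, and $F^\delta\to F$ uniformly on compact sets. By differentiating the densities, we see that $F^\delta$ has derivatives of all orders in directions from $D$, and that they are continuous on $U_\delta$.

For $q\in U$, $x\in S(q)$ and $h\in D$, inequality (3.1) gives
$$-u'(q;-A_ih)\le\langle A_ih,x\rangle\le v_i'(q;h).$$
Take expectations of the outer terms at $q=p+\delta\Theta$, and then replace $h$ by $-h$. We obtain
$$\partial_hv_i^\delta=\partial_{A_ih}u^\delta\quad\text{on }U_\delta,\qquad h\in D.\tag{3.2}$$

The next lemma extracts the quadratic part. All failure of the $A_i$ to commute is absorbed by it.

**Lemma 3.2.** There are a subspace $N\subseteq D$ and data $H,J,Q_i$ as in Definition 2.4(a) with the following properties, where $w=u-\frac12\|J\cdot\|^2$.

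- (i) $A_iN\subseteq N$, $(A_iA_j-A_jA_i)D\subseteq N$, $J(N)$ is dense in $H$, and $JA_i=Q_iJ$.
- (ii) $w$ is convex and nonnegative. Moreover, $w(p+k)=w(p)$ whenever $k\in N$ and $p,p+k\in U$.
- (iii) For $p\in U_\delta$, the form $\mathcal G(h,k)=\partial_h\partial_kw^\delta(p)$ on $D$ satisfies
$$\mathcal G(A_ih,k)=\mathcal G(h,A_ik),\qquad0\le\mathcal G(A_ih,h)\le\mathcal G(h,h).$$

*Proof.* Let $\mathcal H$ and $\Lambda$ be the second and third derivatives of $u^\delta$ at $p$, regarded as forms on $D$. By (3.2) and the convexity of $v_i$ and $u-v_i$,
$$\mathcal H(A_ih,k)=\mathcal H(h,A_ik),\qquad0\le\mathcal H(A_ih,h)\le\mathcal H(h,h).\tag{3.3}$$
Also, $\Lambda(A_ih,k,l)=\partial_h\partial_k\partial_lv_i^\delta(p)$ is symmetric in $h,k,l$. So $A_i$ can be moved between the arguments of $\Lambda$, and
$$\Lambda(A_iA_jh,k,l)=\Lambda(A_jh,A_ik,l)=\Lambda(h,A_ik,A_jl)=\Lambda(A_ih,k,A_jl)=\Lambda(A_jA_ih,k,l).$$
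Let $N$ consist of those $k\in D$ for which $\Lambda(k,\cdot,\cdot)=0$ for all $\delta$ and $p$. The first two assertions of (i) follow.

For $k\in N$ and $h\in D$, the function $\partial_k\partial_hu^\delta$ is constant on $U_\delta\cap D$, hence on $U_\delta$. Its value $\beta(k,h)$ does not depend on $\delta$, because $(u^\delta)^{\delta'}=(u^{\delta'})^\delta$ near $0$.

Let $H$ be the Hilbert space obtained from $(N,\beta)$ by factoring out null vectors and completing. Write $[k]$ for the class of $k$. By the Cauchy–Schwarz inequality for $\mathcal H$, each $h\in D$ determines $Jh\in H$ with
$$([k],Jh)=\beta(k,h)\quad(k\in N),\qquad\|Jh\|^2\le\mathcal H(h,h)\quad\text{for all }\delta,p.$$
For $k\in N$ we have $Jk=[k]$, so $J(N)$ is dense.

The last inequality shows that $u^\delta-\frac12\|J\cdot\|^2$ is convex on $U_\delta\cap D$. Hence $w$ is convex on $U\cap D$. In particular, $\|Jh\|^2\le u(h)+u(-h)$ for small $h\in D$. Therefore $J$ extends boundedly to $P$, and $w$ is convex on $U$.

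By (3.3), the formula $Q_i[k]=[A_ik]$ defines a self-adjoint operator with $0\le Q_i\le I$. For $k\in N$ and $h\in D$,
$$([k],JA_ih)=\mathcal H(A_ik,h)=([k],Q_iJh).$$
This proves (i).

Since $u\ge0$, convexity gives $w(p)\ge w(\lambda p)/\lambda\ge-\lambda\|Jp\|^2/2$ for $0<\lambda\le1$. Thus $w\ge0$.

The form $\mathcal G=\mathcal H-(J\cdot,J\cdot)$ vanishes when one argument lies in $N$. So for $k\in N$ the function $\partial_kw^\delta$ is constant. Letting $\delta\to0$, we find $c$ such that $w(p+\lambda k)-w(p)=\lambda c$ whenever both points lie in $U$. Since $w\ge0=w(0)$, we have $c=0$. This proves (ii).

The symmetry in (iii) follows from (3.3) and (i). For every $k\in N$,
$$\mathcal G(A_ih,h)=\mathcal G(A_i(h-k),h-k)\ge-\|J(h-k)\|^2 .$$
The density of $J(N)$ now gives $\mathcal G(A_ih,h)\ge0$. The same argument applies to $I-A_i$. ∎

We next disintegrate the remainder $w$. For $t\in\Omega$, put
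$$N_t=N+\operatorname{span}\{A_ih-t_ih:\ h\in D,\ i\ge1\}.$$

**Lemma 3.3.** There are a Borel probability measure $\mu$ on $\Omega$ and a locally Lipschitz convex mapping $W:U\to L^1_+(\mu)$ such that
$$v_i(p)=\tfrac12(Q_iJp,Jp)+\int t_iW(p)\,d\mu,\quad\forall p\in U,\ i\ge0.\tag{3.4}$$
For $p\in U\cap D$ one can choose Borel versions $t\mapsto W_t(p)$ of $W(p)$ such that each $W_t$ is convex and nonnegative, $W_t(0)=0$, and
$$W_t(p+k)=W_t(p)\quad\text{whenever }k\in N_t\text{ and }p,\,p+k\in U\cap D.\tag{3.5}$$

*Proof.* (1) For a polynomial $a$ in $t_1,t_2,\dots$, form the operator $a(A)$, using a fixed order of the factors in each monomial. Changing that order changes $a(A)h$, for $h\in D$, only by an element of $N$.

By Lemma 3.2, the $A_i$ induce commuting self-adjoint operators between $0$ and $I$ on the Hilbert space associated with $(D,\mathcal G)$. Hence $\mathcal G(a(A)h,k)$ is symmetric in $h,k$. By the spectral theorem, it is positive semidefinite when $a\ge0$ on $\Omega$.

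The Poincaré lemma, applied on each $U_\delta\cap D_n$, therefore gives a function $\omega_a^\delta$ on $U_\delta\cap D$ with
$$\omega_a^\delta(0)=0,\qquad\partial_h\omega_a^\delta=\partial_{a(A)h}w^\delta.$$
This function is linear in $a$, and it is convex when $a\ge0$.

Since $w$ is locally Lipschitz, the functions $\omega_a^\delta$ are uniformly Lipschitz, for small $\delta$, on each compact convex subset of $U\cap D_n$. Apply the Arzelà–Ascoli theorem and a diagonal argument over $n$ and the monomials. Along a sequence $\delta\to0$, every $\omega_a^\delta$ then converges to a function $w_a$ on $U\cap D$, locally uniformly on each $U\cap D_n$.

By (3.2) and $\mathbb E\Theta=0$,
$$w_1=w,\qquad w_{t_i}=v_i-\tfrac12(Q_iJ\cdot,J\cdot).\tag{3.6}$$
The following identities also pass to the limit, as identities of distributions on $U\cap D_n$, whenever $D_n$ contains the directions involved:
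$$\partial_hw_{ab}=\partial_{b(A)h}w_a,\qquad\partial_kw_a=0\quad(k\in N).\tag{3.7}$$

(2) Let $a\ge0$ on $\Omega$. A convex function $F$ of finitely many variables satisfies $F'(0;h)=\operatorname{ess\,limsup}_{p\to0}\partial_hF(p)$. Hence (3.7) gives $w_a'(0;h)=w'(0;a(A)h)\ge0$, and so $w_a\ge0$.

By the Stone–Weierstrass and Riesz theorems, there are positive measures $\nu_p$ on $\Omega$ with $w_a(p)=\int a\,d\nu_p$. The mapping $p\mapsto\nu_p$ is convex, and $\nu_0=0$.

For $0\le a\le1$, the convex functions $w_a$ lie between $0$ and $w$. Near each point of $U$ they therefore have a common Lipschitz constant for the norm of $P$. Moreover,
$$\|\nu_p-\nu_q\|\le2\sup_{0\le a\le1}|w_a(p)-w_a(q)|.$$
So $p\mapsto\nu_p$ is Lipschitz in total variation near each point of $U$.

Choose a probability measure $\mu$ with $\nu_p\ll\mu$ for the countably many $p\in U\cap D_{\mathbb Q}$. Then $W(p)=d\nu_p/d\mu$ extends by continuity to $U$, and (3.6) gives (3.4).

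(3) Choose Borel versions $W_t(p)$ for $p\in U\cap D_{\mathbb Q}$. For almost every $t$ they are nonnegative, vanish at $0$, and satisfy all rational convexity inequalities. They then extend uniquely to a convex function on each $U\cap D_n$. By continuity, $t\mapsto W_t(p)$ is a version of $W(p)$ for every $p\in U\cap D$.

Let $h,A_ih\in D_n$ and $\chi\in C_c^\infty(U\cap D_n)$. By (3.7) and Fubini's theorem,
$$\int_\Omega a(t)\Big[\int W_t(p)\,(\partial_{A_ih}\chi-t_i\partial_h\chi)(p)\,dp\Big]d\mu(t)=0$$
for every polynomial $a$. Thus the bracket vanishes almost everywhere.

Let $n$, $i$, the basis vector $h$, and $\chi$ run over countable families, with the test functions $C^1$-dense. Outside one null set we obtain $\partial_{A_ih-t_ih}W_t=0$. In the same way, $\partial_kW_t=0$ for all $k$ in a basis of $N$. This proves (3.5). On a Borel null set containing the exceptional points, put $W_t=0$. ∎

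We now construct the split problem. Identify $E$ with the algebraic dual of $D$ through $\zeta\mapsto(\zeta(h_n))_n$. Define
$$g_t(\zeta)=\sup_{q\in U\cap D_{\mathbb Q}}\big(\zeta(q)-W_t(q)\big)\quad\text{if }\zeta=0\text{ on }N_t,$$
and $g_t(\zeta)=+\infty$ otherwise. This function satisfies Definition 2.4(b), and
$$|\zeta(d)|\le g_t(\zeta)+W_t(d)+W_t(-d)\quad\text{if }\pm d\in U\cap D_{\mathbb Q}.\tag{3.8}$$

Fix $r>0$ such that the closed ball of radius $r$ lies in $U$ and $w\le1$ on it. For each $p\in P$, choose an expansion
$$p=\sum_jc_jd_j,\qquad d_j\in D_{\mathbb Q},\quad\|d_j\|\le r,\quad\sum_j|c_j|<\infty.$$
Then $\sum_j|c_j|(W_t(d_j)+W_t(-d_j))$ is finite for almost every $t$. For these $t$, inequality (3.8) shows that
$$p_t(\zeta)=\sum_jc_j\zeta(d_j)$$
converges absolutely on the span of $\operatorname{dom}g_t$. Put $p_t(\zeta)=0$ for the other $t$, and wherever the series diverges.

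Call a bounded linear operator $T:P\to L^1(\mu)$ *admissible* if $T=0$ on $N$ and $TA_i=t_iT$ for all $i$. Any bounded linear $T$ defines a Borel map $z_T:\Omega\to E$ by $z_T(t)(h_n)=(Th_n)(t)$. The operator is admissible exactly when $z_T(t)$ vanishes on $N_t$ almost everywhere. In that case
$$g_t(z_T(t))=\sup_{q\in U\cap D_{\mathbb Q}}(Tq-W(q))(t)\quad\text{a.e.}\tag{3.9}$$

**Lemma 3.4.**

- (i) A pair $(\eta,T)$, with $\eta\in H$ and $T$ admissible, is determined by the functional $x\in P^*$ given by $\langle p,x\rangle=(Jp,\eta)+\int Tp\,d\mu$.
- (ii) The above data define a split problem $(\hat K,\psi_i)$, and
$$\langle A_ip,x\rangle-\psi_i(x)\le v_i(p),\quad\forall x\in\hat K,\ p\in U.\tag{3.10}$$
- (iii) Let $T$ be bounded and linear, with $Tq\le\gamma+W(q)$ on $U$ for some $\gamma\in L^1(\mu)$. If $U=P$, or if equality holds at some $q=p\in U$, then $T$ is admissible.

*Proof.* (i) Suppose that $x=0$. Testing on $N$ gives $\eta=0$. Then $\int a\,Tp\,d\mu=\langle a(A)p,x\rangle=0$ for every polynomial $a$, so $T=0$.

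(ii) Let $z\in Z$. By (3.8), the map $h\mapsto z(\cdot)(h)$ extends from $D$ to a bounded operator $T:P\to L^1(\mu)$. This operator is admissible, and $Tp=p_t(z(t))$ almost everywhere.

By (i), the map $(\eta,z)\mapsto x$ is injective. Let $\hat K$ be its range, and define $\psi_i$ by (2.2). Formula (2.3) follows from $JA_i=Q_iJ$ and $TA_i=t_iT$.

By (3.9) and continuity, $Tp-g_t(z(t))\le W(p)$ for all $p\in U$. Together with (3.4) and $Q_i\ge0$, this gives (3.10).

(iii) For almost every $t$ we have $z_T(t)\le\gamma(t)+W_t$ on $U\cap D$. By (3.5),
$$|z_T(t)(k)|\le\gamma(t)+W_t(q)-z_T(t)(q)$$
whenever $k\in N_t$ and $q\pm k\in U\cap D$.

If $U=P$, multiply $k$ by arbitrarily large scalars. In the other case, choose $q_n\to p$ in $D_{\mathbb Q}$ so that the right side tends to $0$ almost everywhere, and take $k$ small. In both cases $z_T(t)$ vanishes on $N_t$ almost everywhere. ∎

**Theorem 3.1.** *Assume (H) and normalize the problem. Then there is a split problem $(\hat K,\psi_i)$ such that $S(p)\subseteq\hat S(p)$ for every $p\in U$. Moreover:*

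- *(i) If (SVEP) is well-posed on $U$, then $S(p)=\hat S(p)$ for every $p\in U$.*
- *(ii) For (SVOP), $\varphi_i=\psi_i$ on $\bigcup_{p\in U}S(p)$ for all $i$.*

*Proof.* We use the split problem of Lemma 3.4. Let $p\in U$ and $x\in S(p)$. Since $W$ is convex and locally Lipschitz, the derivative $R(h)=W'(p;h)$ exists in $L^1(\mu)$, and it is sublinear and Lipschitz in $h$. By (3.1) and (3.4),
$$\langle h,x\rangle-(Jh,Jp)\le\int R(h)\,d\mu .$$

Apply Lemma 2.2 to the left side, with $c=0$. Taking $h=0$ shows that $\gamma\ge0$, so $\gamma=0$. Hence
$$T(q-p)\le R(q-p)\le W(q)-W(p),\quad\forall q\in U.$$
By Lemma 3.4(iii), $T$ is admissible. By (3.9) and continuity, $g_t(z_T(t))=Tp-W(p)$ almost everywhere.

Thus $x\in\hat K$ corresponds to $(Jp,z_T)$, and equality holds in (3.10) for every $i$. This proves that $x\in\hat S(p)$. For (SVOP) we also have $v_i(p)=\langle A_ip,x\rangle-\varphi_i(x)$, which gives (ii).

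If (SVEP) is well-posed, then $s$ is continuous, and (3.1) gives
$$0\le u(q)-u(p)-\langle q-p,s(p)\rangle\le\langle q-p,s(q)-s(p)\rangle.\tag{3.11}$$
So $u$ is Fréchet differentiable, with $u'=s$. By (3.10) and the equality just proved, $\hat S(p)\subseteq\partial u(p)=\{s(p)\}$. ∎

When $U=P$, the whole problem can be recovered. Let $u^*$ denote the conjugate of $u$ on $P^*$.

**Theorem 3.2.** *Let $B$ be complete, and let $(\mathrm{SVOP})_p$ be solvable for every $p\in P$. After normalization, the split problem of Theorem 3.1 satisfies*
$$K\subseteq\hat K=\operatorname{dom}u^*,\qquad\psi_0=u^*\ \text{on }\hat K,\qquad0\le\varphi_i-\psi_i\le\varphi_0-\psi_0\ \text{on }K.$$
*In particular, if $\varphi_0$ is convex and has weakly compact sublevel sets, then (SVOP) splits.*

*Proof.* By (3.10), $u^*\le\psi_0$ on $\hat K$.

Conversely, let $u^*(x)<\infty$. For $k\in N$ we have $\langle k,x\rangle\le u^*(x)+\frac12\|Jk\|^2$. Hence there is $\eta\in H$ such that $y=x-J^*\eta$ vanishes on $N$.

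Suppose that, for some $i$ and some number $c_i$, we have $\langle A_ip,x\rangle\le c_i+v_i(p)$ for all $p$. Replace $p$ by $p+k$ with $k\in N$, and let $J(p+k)\to\eta$. Since $W(p+k)=W(p)$, we obtain
$$\langle A_ip,y\rangle\le c_i-\tfrac12(Q_i\eta,\eta)+\int t_iW(p)\,d\mu .$$
Lemma 2.2 gives $T_i$ and $\gamma_i$ with
$$\int T_ip\,d\mu=\langle A_ip,y\rangle,\qquad T_ip\le\gamma_i+t_iW(p),\qquad\tfrac12(Q_i\eta,\eta)+\int\gamma_i\,d\mu\le c_i .$$
Since $t_iW\le W$, the operator $T_i$ is admissible by Lemma 3.4(iii).

First take $i=0$ and $c_0=u^*(x)$, and put $z=z_{T_0}$. By (3.9), $g_t(z(t))\le\gamma_0(t)$. Hence $x\in\hat K$ and $\psi_0(x)\le u^*(x)$.

Now let $x\in K$. Then $u^*(x)\le\varphi_0(x)$, and for $i\ge1$ we may take $c_i=\varphi_i(x)$. Lemma 3.4(i) gives $T_i=t_iT_0$. Therefore $t_ig_t(z(t))\le\gamma_i(t)$, and so $\psi_i(x)\le\varphi_i(x)$.

Repeat this argument with $\xi_0-\xi_i$, $I-A_i$, $I-Q_i$ and $1-t_i$ in place of $\xi_i$, $A_i$, $Q_i$ and $t_i$. It gives $(\psi_0-\psi_i)(x)\le(\varphi_0-\varphi_i)(x)$.

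Finally, under the additional assumption, $\varphi_0$ extended by $+\infty$ is convex and weak\* lower semicontinuous on $P^*$. The Fenchel–Moreau theorem gives $\varphi_0=u^*$. Hence $K=\hat K$ and $\varphi_i=\psi_i$. ∎

### 3.2 Structural characterization of well-posedness

**Theorem 3.3.** *Let $B$ be full and let $\varphi_0$ be lower semicontinuous on $X$. The following are equivalent.*

- *(a) (SVOP) is well-posed on $P$ for some $e\in C$.*
- *(b) (SVOP) is well-posed on $P$ for every $e\in C$.*
- *(c) (SVOP) splits, and $\varphi_0-\langle p,\cdot\rangle$ is Tykhonov well-posed for every $p\in P$.*

*In this case $\varphi_0$ is convex and has weakly compact sublevel sets.*

*Proof.* Assume (a) and normalize. By (3.11), $u$ is Fréchet differentiable, with $u'=s$. We first show that $\varphi_0=u^*$ on $P^*$. This step is classical (compare [10]).

Clearly $u^*\le\varphi_0$. Let $u^*(x)<\infty$ and $\varepsilon>0$. Choose an $\varepsilon$-minimizer $q$ of $u-\langle\cdot,x\rangle$, and put $\lambda=1+\|q\|$. Ekeland's principle [20] gives $p$ with $\|p-q\|\le\lambda$ and $\|s(p)-x\|_{P^*}\le\varepsilon/\lambda$. Since $\|p\|\le2\lambda$,
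$$\varphi_0(s(p))=\langle p,s(p)-x\rangle+\langle p,x\rangle-u(p)\le2\varepsilon+u^*(x).$$
Let $\varepsilon\to0$. As $X$ is closed in $P^*$ and $\varphi_0$ is lower semicontinuous, we get $x\in X$ and $\varphi_0(x)\le u^*(x)$.

Theorem 3.2 now shows that (SVOP) splits. The sublevel sets of $u^*$ are weak\* compact in $P^*$. By fullness they are weakly compact in $X$.

If $x$ is an $\varepsilon$-minimizer of $\varphi_0-\langle p,\cdot\rangle$, then
$$\langle h,x\rangle\le u(p+h)-u(p)+\varepsilon,\quad\forall h\in P.\tag{3.12}$$
Hence $\langle h,x-s(p)\rangle\le o(\|h\|)+\varepsilon$. It follows that $x\to s(p)$ as $\varepsilon\to0$, which proves (c).

Assume (c). By Lemma 2.1(ii) and (2.1), $S(p)$ consists of the unique scalar minimizer. The function $u(p)=\sup(\langle p,\cdot\rangle-\varphi_0)$ is finite, convex and lower semicontinuous, hence continuous.

Let $p_n\to p$, and let $\{x_n\}$ be approximating. Then $x_n$ is an $\varepsilon_n\xi_0(e)$-minimizer of $\varphi_0-\langle p_n,\cdot\rangle$. By (3.12), applied at $p_n$, the sequence $\{x_n\}$ is bounded. It is therefore a minimizing sequence for $\varphi_0-\langle p,\cdot\rangle$, and it converges to $s(p)$. This proves (b), which implies (a). ∎

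The scalar condition in (c) can be tested on the fibres. For the split problem constructed with $U=P$, put
$$\|\zeta\|_t=\sup_{d\in D_{\mathbb Q}}\frac{|\zeta(d)|}{1+W_t(d)+W_t(-d)} .$$
By (3.8), $\|\zeta\|_t\le1+g_t(\zeta)$. So this is a norm on the span of $\operatorname{dom}g_t$.

**Theorem 3.4.** *Let $B$ be full, let $\varphi_0$ be convex with weakly compact sublevel sets, and let $S(p)\ne\emptyset$ for all $p$. Use the splitting of Theorem 3.2. Suppose that, for every $p$, the fibre problem $g_t-p_t$ is Tykhonov well-posed in $\|\cdot\|_t$ for almost every $t$. Then (SVOP) is well-posed on $P$. The converse holds if $K-K$ spans $X$.*

*Proof.* By Theorem 3.3, it suffices to consider the Tykhonov well-posedness of $\varphi_0-\langle p,\cdot\rangle$ for a fixed $p$. Let $x\in S(p)$ correspond to $(Jp,z)$, and put
$$\Gamma_t=g_t-p_t+W(p)(t).$$

Apply the inequality $\zeta(q)\le g_t(\zeta)+W_t(q)$ to the partial sums $q$ of the expansion of $p$, and to their doubles. Passing to the limit along a subsequence gives, for almost every $t$,
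$$\Gamma_t\ge0,\qquad g_t\le2\Gamma_t+W(2p)(t).\tag{3.13}$$
The proof of Theorem 3.1 shows that $\Gamma_t(z(t))=0$ almost everywhere. For $x'\leftrightarrow(\eta',z')$,
$$\varphi_0(x')-\langle p,x'\rangle+u(p)=\tfrac12\|\eta'-Jp\|^2+\int\Gamma_t(z'(t))\,d\mu.\tag{3.14}$$
For $y$ in the span of $Z$, let $[y]\in X$ be the functional $q\mapsto\int q_t(y(t))\,d\mu$.

(1) Suppose that $y_n\in Z$ vanishes outside $\Delta_n$, that $\mu(\Delta_n)\to0$, and that $\int g_t(y_n(t))\,d\mu\to0$. We claim that $[y_n]\to0$.

For $y\in Z$, the set function $\Delta\mapsto[1_\Delta y]$ is weakly countably additive in $X$, because $B$ is full. By the Orlicz–Pettis theorem it is countably additive in norm. It vanishes on null sets, so it tends to $0$ with $\mu(\Delta)$ [21, Chapter I].

Suppose that $\|[y_n]\|>\delta>0$ along a subsequence. We can thin this subsequence so that
$$\sum_n\int g_t(y_n(t))\,d\mu<\infty,\qquad\|[1_{\Delta_n'}y_n]\|>\delta,\quad\text{where }\Delta_n'=\Delta_n\setminus\bigcup_{m>n}\Delta_m .$$
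The sets $\Delta_n'$ are disjoint, so $y=\sum_n1_{\Delta_n'}y_n$ belongs to $Z$. But $[1_{\Delta_n'}y]$ does not tend to $0$, which contradicts countable additivity.

(2) Suppose that almost all fibres are well-posed. Let $x_n\leftrightarrow(\eta_n,z_n)$ be a minimizing sequence. It suffices to find a subsequence converging to $x$.

By (3.14), $\eta_n\to Jp$. Along a subsequence, $\Gamma_t(z_n(t))\to0$ almost everywhere, and hence $\|z_n(t)-z(t)\|_t\to0$ almost everywhere. Choose $\delta_n\to0$ and sets $\Delta_n$ with $\mu(\Delta_n)\to0$ such that this norm is at most $\delta_n$ outside $\Delta_n$.

Testing with $d\in D_{\mathbb Q}$, $\|d\|\le r$, gives
$$\|[1_{\Omega\setminus\Delta_n}(z_n-z)]\|_{P^*}\le3\delta_n/r .$$
By (3.13) and (3.14), step (1) applies to $1_{\Delta_n}z_n$ and to $1_{\Delta_n}z$. Hence $x_n\to x$.

(3) Conversely, suppose that the scalar problem is well-posed and that $K-K$ spans $X$. The set $L=\{\varphi_0\le1\}$ is weakly compact and convex, and $X=\bigcup_nn(L-L)$. By Baire's theorem, $L-L$ is a neighbourhood of $0$.

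Suppose that the fibres fail to be well-posed on a set that is not null. Apply the Jankov–von Neumann selection theorem [22, Theorem 18.1] to the Borel sets
$$\{(t,\zeta):\ \Gamma_t(\zeta)\le1/n,\ \|\zeta-z(t)\|_t\ge\delta\}.$$
For some $\delta>0$, we obtain a Borel set $\Delta$ of positive measure and Borel selections $z_n$ of these sets on $\Delta$. Put $z_n=z$ outside $\Delta$.

By (3.13), $z_n\in Z$. By (3.14), the points $x_n\leftrightarrow(Jp,z_n)$ form a minimizing sequence. Thus $x_n-x\in\delta_n(L-L)$ with $\delta_n\to0$. Lemma 3.4(i) and the bound $\|\cdot\|_t\le1+g_t$ now give
$$\delta\,\mu(\Delta)\le\int\|z_n(t)-z(t)\|_t\,d\mu\le4\delta_n,$$
a contradiction. ∎

The first example shows that two criteria can already force an objective on $L^2$ to be local.

**Example 3.1.** Let $X=P=L^2(0,1)$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$, and
$$B(p,x)=\Big(\int_0^1\sigma\,p(\sigma)x(\sigma)\,d\sigma,\ \int_0^1(1-\sigma)\,p(\sigma)x(\sigma)\,d\sigma\Big).$$
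Take $\xi_1,\xi_2$ to be the coordinates, $\xi_0=\xi_1+\xi_2$, and the other $\xi_i$ to be zero. Then $B$ is full. Suppose that $\varphi_0$ is lower semicontinuous and that (SVOP) is normalized and well-posed on $P$.

For $x\leftrightarrow(\eta,z)$ and every polynomial $a$ in one variable,
$$\langle p,ax\rangle=(Jp,a(Q_1)\eta)+\int a(t_1)\,p_t(z(t))\,d\mu .$$
Bounded pointwise limits extend this identity to all bounded Borel functions $a$. Hence $1_\Delta x\leftrightarrow(1_\Delta(Q_1)\eta,\,1_\Delta(t_1)z)$. It follows that, for all $x,x'\in K$ and all Borel sets $\Delta$,
$$1_\Delta x+1_{\Delta^c}x'\in K,\qquad\varphi(x)=\varphi(1_\Delta x)+\varphi(1_{\Delta^c}x).$$

**Example 3.2.** The assumption on $B$ cannot simply be dropped. Let $X=Y=\mathbb R^2$, $C=\mathbb R^2_+$, $P=\mathbb R$, $B(p,x)=px$, and
$$K=\{(\sigma,\sigma^3):\sigma\in\mathbb R\},\qquad\varphi(\sigma,\sigma^3)=(\sigma^2/2,\ 3\sigma^4/4).$$
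Both perturbed criteria are least at $\sigma=p$, and (SVOP) is well-posed. But $K$ is not convex, whereas the feasible set of a split problem is always convex.

## 4 Applications

We now treat constraints that depend on the solution, and then problems with finitely many variables.

### 4.1 Strong vector quasi-equilibrium and quasi-variational inequality problems

Let $K_0\subseteq X$ be nonempty, convex and weakly compact. Let $m:X\to X$ be any mapping, and put $F(x)=m(x)+K_0$. For $f:X\times X\to Y$, the problem $(\mathrm{SVQEP})_p$ asks for a point of $\Pi(p,0)$, where
$$\Pi(p,\varepsilon)=\{x:\ x\in F(x),\ \ f(x,y)-B(p,y-x)+\varepsilon e\in C\ \ \forall y\in F(x)\}.$$
Well-posedness is defined as before, using sequences $x_n\in\Pi(p_n,\varepsilon_n)$.

Call $K_0$ *decomposable* if (SVOP) with $K=K_0$ and $\varphi=0$ splits. In that case (2.2) forces $H=\{0\}$. A translate of $K_0$ is then identified, through (2.3), with the set of all measurable selections of the closed convex sets $\{g_t=0\}$.

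**Theorem 4.1.** *Let $B$ be complete.*

- *(i) If $f$ is bounded on $\{(x,y):x,y\in F(x)\}$ and $\Pi(p,1)\ne\emptyset$ for all $p\in P$, then $K_0$ is decomposable.*
- *(ii) Let $K_0$ be decomposable, let $G:X\to P$ be any mapping, and let $f(x,y)=B(G(x),y-x)$. Then $(\mathrm{SVQEP})_p$ has the same solutions as the scalar quasi-variational inequality*
$$x\in F(x),\qquad\langle G(x)-p,y-x\rangle\ge0,\quad\forall y\in F(x).$$
*It is well-posed whenever this scalar family is well-posed with $e=1$.*

*Proof.* (i) Fix $p$ and choose $x_n\in\Pi(np,1)$. Put $k_n=x_n-m(x_n)\in K_0$. For every $k\in K_0$,
$$\tfrac1n\big(f(x_n,m(x_n)+k)+e\big)+B(p,k_n-k)\in C.$$
A subsequence of $\{k_n\}$ converges weakly to some $k_p\in K_0$, and $C$ is weakly closed. Hence $B(p,k_p-k)\in C$ for all $k\in K_0$. Now apply Theorem 3.2 with $\varphi=0$.

(ii) A point $x$ solves the scalar problem exactly when $x-m(x)$ maximizes $\langle p-G(x),\cdot\rangle$ on $K_0$. By Lemma 2.1(ii), such a point is a strong solution. Conversely, applying $\xi_0$ shows that strong solutions are scalar solutions, and that approximating sequences are approximating for the scalar family. ∎

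For instance, let $X=P$ be a Hilbert space whose inner product is $\langle\cdot,\cdot\rangle$, and let $m=0$. The scalar problem with $G(x)=x$ is the projection onto $K_0$, which is well-posed. So $K_0$ carries a strong equilibrium problem that has bounded $f$ and is well-posed on $P$ if and only if $K_0$ is decomposable.

### 4.2 Strong vector optimization problems in finitely many variables

Here completeness follows from well-posedness as soon as the solutions fill a set of positive measure.

**Theorem 4.2.** *Let $X=\mathbb R^n$, let $C$ be pointed, let $\varphi_0$ be lower semicontinuous, and let (SVOP) be well-posed on $P$. Assume that $B$ is complete, or that $\{s(p):p\in P\}$ contains a set of positive Lebesgue measure. Then, after normalization,*
$$\operatorname{span}K=H\oplus X_1\oplus\dots\oplus X_l,\qquad K=H+K_1+\dots+K_l,$$
*with convex sets $K_j\subseteq X_j$. For $x=\eta+\sum_jx_j\in K$,*
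$$\varphi(x)=\tfrac12Q(\eta,\eta)+\sum_jg_j(x_j)\,c_j,\qquad B(p,x)=Q(Jp,\eta)+\sum_j\langle p,x_j\rangle\,c_j .$$
*Here $c_j\in C$, the functions $g_j$ are convex, and $J:P\to H$ is linear. The map $Q:H\times H\to Y$ is symmetric and bilinear, with $Q(\eta,\eta)\in C$.*

*Proof.* Consider the second assumption, and suppose that some $d\ne0$ satisfies $\langle p,d\rangle=0$ for all $p$. By Steinhaus' theorem, two solutions $s(p)$ and $s(q)$ differ by a nonzero multiple of $d$. Their optimality gives $\varphi_0(s(p))=\varphi_0(s(q))$. Then $s(q)\in S(p)$ by Lemma 2.1(i), contrary to uniqueness.

So under either assumption the pairing separates the points of $X$. Hence $p\mapsto\langle p,\cdot\rangle$ maps $P$ onto $X^*$ and has a linear right inverse. This right inverse provides the operators $A_i$. Thus $B$ is full, and (SVOP) splits by Theorem 3.3.

By Lemma 3.4(i), $H\times\operatorname{span}Z$ embeds linearly in $\mathbb R^n$. The space $\operatorname{span}Z$ is thus finite-dimensional, and it is stable under multiplication by indicator functions. It is therefore carried by finitely many atoms of $\mu$, which are points $t^1,\dots,t^l$ of $\Omega$. Let $X_j\ne\{0\}$ and $K_j$ be the corresponding components, and let $g_j$ be the restriction of $\varphi_0$ to $K_j$.

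For $x\in X_j$, formula (2.3) gives $\xi_iB(p,x)=t^j_i\langle p,x\rangle$. Choose $p$ and $x\in X_j$ with $\langle p,x\rangle=1$, and put $c_j=B(p,x)$. Then $\xi_i(c_j)=t_i^j$, so $c_j\in C$.

On $H$, put $Q(\eta,\eta')=\varphi(\eta+\eta')-\varphi(\eta)-\varphi(\eta')$. Then $\xi_iQ(\eta,\eta')=(Q_i\eta,\eta')$. Since $C$ is pointed, the $\xi_i$ separate the points of $Y$. The stated formulas now follow from (2.2) and (2.3). ∎

The last example shows that the quadratic summand cannot be replaced by scalar ones.

**Example 4.1.** Let $X=P=\mathbb R^n$ with $n\ge2$. Let $C$ be the cone of positive semidefinite matrices in the space $Y$ of symmetric matrices, and let $B(p,x)=\frac12(px^T+xp^T)$. Take $\xi_0$ to be the trace and $\xi_i(y)=d_i^Tyd_i$, with $\{d_i\}$ dense in the unit sphere. Then $B$ is full.

Suppose that $\varphi_0$ is lower semicontinuous, that $K$ is not a single point, and that (SVOP) is normalized and well-posed on $P$. For $x\ne0$ the map $B(\cdot,x)$ has rank $n$, so no summand $X_j$ occurs in Theorem 4.2.

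The symmetry of $Q$ gives $B(p,Jq)=B(q,Jp)$. Evaluate these quadratic forms at a vector $d\perp p$, with $q=d$. This shows that $Jp$ is parallel to $p$ for every $p$. Thus $J=\kappa I$, and $\kappa\ne0$ because $H\neq\{0\}$. It follows that $K=\mathbb R^n$, $\kappa>0$, and
$$\varphi(x)=\frac{xx^T}{2\kappa}.$$
Completing the square shows that each of these problems is indeed well-posed.
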